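# The Complexity of Parameter Importance for Arbitrary Effects on a Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** For which measures of change in a ranking can the importance of a column weight be computed efficiently? Standke, Tziavelis, Gatterbauer and Kimelfeld [ICDT'26] answered this for a list of specific effect functions and asked for results on broad classes. We treat all polynomial-time effect functions, under ranking by sum, maximum, minimum and lexicographic order. We associate with each effect function a number $\delta(n)$, where $n$ is the number of rows. Expected effects, SHAP scores and Shapley values of columns are computable in time $N^{O(\delta(n)+1)}$ on inputs of size $N$, with unary numbers in the case of sums. Conversely, each of these problems is as hard as 3-SAT on formulas of size $\delta(n)/6$, under reductions with advice.

Under complexity assumptions, we also obtain exact characterizations of polynomial time: for all effect functions when ranking by sum, and for all sums of position costs under every ranking function above. In particular, Spearman's rho is tractable except for sums of binary numbers, whereas Spearman's footrule and the Cayley distance, both left open, are always $\mathrm{FP}^{\#\mathrm P}$-hard.

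## 1 Introduction

The order of the rows in a ranked table usually depends on weights chosen for its columns. Standke et al. [13] measure the importance of such a choice by its SHAP score [9], building on the framework of Grohe et al. [6] for query parameters. The score depends on the ranking function, on a distribution of alternative weights, and on an *effect function* that compares an alternative ranking with the original one. For independent weights, SHAP scores are computationally equivalent to expectations [15].

The main result of [13], summarized in its Table 1, classifies specific combinations of ranking and effect functions as polynomial or $\mathrm{FP}^{\#\mathrm P}$-hard. Kendall's tau and the position of a row are tractable, except for sums of binary numbers. Maximum displacement is always hard. Top-$k$ membership for fixed $k$ is tractable only for descending maximum (equivalently, ascending minimum). That paper names the extension to broad classes of ranking and effect functions as its most important open direction, and asks in particular about the footrule and Cayley distances. We know of no later classification.

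**Studied ranking and effect functions.** We keep the ranking functions and distributions of [13] and allow any effect function computable in polynomial time. For sums and lexicographic orders, the complexity is governed by the *degree* of the effect: the least $d$ such that it is a sum of terms that each inspect the order of $d$ rows. For maxima, it is governed by the *dimension*, which counts independent ways of raising the score of a row.

**Contributions.** Table 1 summarizes the results.

- For every effect function, we give upper and lower bounds whose exponents match up to a logarithmic factor (Theorem 4). They characterize quasi-polynomial time.
- For ranking by sum, we characterize polynomial time for every effect function, and determine the exponent up to a constant factor (Theorem 5).
- For effects that add up position costs, we characterize polynomial time for every ranking function (Theorem 6).
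- We recover every entry of [13, Table 1] and settle further effects, including the two named open cases (Corollary 7).

For arbitrary effects under maximum and lexicographic ranking, we do not characterize polynomial time. The general lower bounds for these rankings use advice, and therefore rest on a hypothesis about circuits. The reductions in Theorem 5 and Corollary 7 are uniform.

**Table 1.** Summary of the results. The characterizations assume the hypotheses stated in the theorems. The last two columns are unconditional.

| Ranking | Arbitrary effects | Position costs: P iff cost differences are polynomials of bounded degree on | Spearman's rho | Footrule, Cayley, Ulam, reciprocal rank |
|---|---|---|---|---|
| Sum unary | P iff bounded degree | all positions | P | $\mathrm{FP}^{\#\mathrm P}$-hard |
| Sum binary | P iff degree 0 | (only constant effects are in P) | $\mathrm{FP}^{\#\mathrm P}$-hard | $\mathrm{FP}^{\#\mathrm P}$-hard |
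| Max asc / Min dsc | quasi-P iff polylog dimension | all but the last $O(1)$ positions | P | $\mathrm{FP}^{\#\mathrm P}$-hard |
| Max dsc / Min asc | quasi-P iff polylog dimension | all but the first $O(1)$ positions | P | $\mathrm{FP}^{\#\mathrm P}$-hard |
| Lexicographic | quasi-P iff polylog degree | all positions | P | $\mathrm{FP}^{\#\mathrm P}$-hard |

Several of our tools come from elsewhere. Decompositions of functions on rankings by subsets of items were developed by Clémençon, Jakubowicz and Sibony [2]. The commutator rewriting in Lemma 11 is due to Specht [12]. Our view of columns as operators on rankings is the face action of Bidigare, Hanlon and Rockmore [1]. Wendler et al. [16] recover sparse set functions one coordinate at a time, as we do in Section 4.2. The strategy of isolating the hardest term of a linear combination follows Curticapean, Dell and Marx [3].

**Organization.** Section 2 fixes notation, and Section 3 defines the problems and states the results. Sections 4 and 5 prove the upper and lower bounds for expectations. Section 6 transfers them to SHAP scores and Shapley values, and Section 7 concludes. Two proofs are deferred to the Appendix.

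## 2 Preliminaries

**Matrices and ranking functions.** Let $\mathbf M\in\mathbb Q^{n\times m}$. We write $\mathbf M|_C$ for its restriction to a set $C$ of columns, and $\mathbf M\circ\mathbf u$ for the result of multiplying each column $j$ by $u_j$. The ranking functions are Sum (ascending), Max asc, Max dsc and Lex. Ties are broken by row index. Ranking by Min is ranking by Max of the negated matrix in the opposite direction, so we omit it. In *Sum unary*, entries and weights are integers in unary. All other numbers are binary. We write $\mathbf 1_S$ and $\mathbf 1_i$ for incidence vectors.

**Words and combs.** We identify a ranking $\pi$, in which row $i$ has position $\pi(i)$, with the word listing the rows from first to last. We use formal rational linear combinations of words, and extend functions and concatenation linearly. The restriction of $w$ to the rows in $A$ is $w|_A$, and $\partial_i$ deletes row $i$. If $\partial_i v=0$, then every function that depends only on the order of rows other than $i$ vanishes on $v$.

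Let $[v,v']=vv'-v'v$. For $k\ge2$ distinct rows, the *comb* $[x_1,\dots,x_k]$ is $[[\cdots[x_1,x_2],\dots],x_k]$. Its terms arise by starting from $x_1$ and placing each further letter at the right end (sign $+$) or at the left end (sign $-$). Deleting any one of its letters maps a comb to $0$.

A *comb product* on $D$ is a concatenation of combs whose letter sets partition $D$. A *$t$-swap element* on $D$ is a concatenation of $t$ combs of length two and any number of single letters, in any order, using every row of $D$ once.

**Set families.** A family $\mathcal F\subseteq 2^Q$ *shatters* $A$ if every subset of $A$ equals $U\cap A$ for some $U\in\mathcal F$. The largest size of a shattered set is $\mathrm{VC}(\mathcal F)$. We use two known facts.

**Lemma 1** (Frankl and Pach [5]). *If $\mathrm{VC}(\mathcal F)\le d$, then the vectors $(\mathbb 1[A\subseteq U])_{|A|\le d}$, for $U\in\mathcal F$, are linearly independent. In particular, $|\mathcal F|\le(|Q|+1)^d$.*

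*Proof.* For coefficients $c_U$ that are not all zero, let $G(A)=\sum_{U\supseteq A}c_U$. Take an inclusion-minimal $A$ with $G(A)\ne0$. Inclusion–exclusion gives $\sum_{U\cap A=B}c_U=\pm G(A)$ for every $B\subseteq A$. So $A$ is shattered, and $|A|\le d$. ∎

**Lemma 2** (Isolation [10]). *Let $\mathcal F\subseteq2^Q$ be nonempty, and give the elements of $Q$ independent uniform weights in $[2|Q|]$. With probability at least $1/2$, exactly one member of $\mathcal F$ has minimum total weight.*

**Shapley value.** We use Owen's form [11] of the Shapley value of player $j$ in a game $\nu$:

$$\mathrm{Shapley}(j,\nu)=\int_0^1\mathbb E\,[\nu(C_\lambda\cup\{j\})-\nu(C_\lambda)]\,d\lambda. \tag{1}$$

Here $C_\lambda$ contains each other player independently with probability $\lambda$.

**Hypotheses.** The *size* of a 3-CNF formula $\varphi$ is its number of variables plus its number of clauses. Computing its number $\#\varphi$ of satisfying assignments is #P-complete [14]. Counting $k$-cliques is #W[1]-complete [4].

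The Exponential Time Hypothesis (ETH), combined with sparsification [7], states that for some $\gamma>0$, satisfiability of formulas of size $s$ cannot be decided in time $O(2^{\gamma s})$. By *circuit ETH* we mean the stronger statement that, for some $\gamma>0$ and all sufficiently large $s$, it requires circuits of size $2^{\gamma s}$. We need all large $s$ because an effect function may be complicated only for rare values of $n$.

## 3 Framework and Computational Problems

**Effect functions.** An *effect function* $e$ computes, in polynomial time, a rational number from the original ranking $\pi_0$, a ranking $\pi$, and a fixed number of further arguments in $[n]$, such as a row or a cutoff. Fixing everything except $\pi$ yields a function $h(\pi)$. Let $\mathcal H_n$ be the set of these functions on $n$ rows. To be *given $h$* means to be given the fixed arguments. So that answers have polynomial length, we require that the values of each $h$ have a common denominator of $\mathrm{poly}(n)$ bits.

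**The three problems.** Fix a ranking function $r$ and an effect function $e$. Let $\Pi$ be a product of explicitly given finite distributions $\Pi_1,\dots,\Pi_m$. The problems of [13] are the following.

| Problem | Input, besides the arguments of $e$ | Goal |
|---|---|---|
| $\mathsf{EXP}\langle r,e\rangle$ | $\mathbf M,\Pi$ | $\mathbb E_{\mathbf u\sim\Pi}\,h(r(\mathbf M\circ\mathbf u))$ |
| $\mathsf{SHAP}\langle r,e\rangle$ | $\mathbf M,\Pi,j$, and $\mathbf u^*$ in the support of $\Pi$ | $\mathrm{Shapley}(j,\nu)$ for $\nu(C)=-\mathbb E[h(r(\mathbf M\circ\mathbf u))\mid \mathbf u_C=\mathbf u^*_C]$ |
| $\mathsf{Shapley}\langle r,e\rangle$ | $\mathbf M,j$ | $\mathrm{Shapley}(j,\nu)$ for $\nu(C)=-h(r(\mathbf M\vert_C))$ |

The original ranking is $r(\mathbf M\circ\mathbf u^*)$ in the second problem and $r(\mathbf M)$ in the others. The input size is denoted by $N$.

**Definition 3.** The *degree* $\deg(h)$ is the least $d$ such that $h$ is a sum of functions that each depend only on the relative order of at most $d$ rows.

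Fix a direction, asc or dsc. For $\mathbf s\in\mathbb Q^n$, let $H(\mathbf s)$ be the value of $h$ on the ranking by the scores $\mathbf s$ in that direction. The *promotion* $(i,\ell)$ replaces $s_i$ by $\max(s_i,\ell)$. A set $A$ of promotions is *independent* if the $2^{|A|}$ functions

$$\mathbf s\mapsto H(\mathbf s\text{ after the promotions in }B),\qquad B\subseteq A,$$

are linearly independent. The *dimension* $\dim(h)$ is the largest size of an independent set, with $\dim(0)=0$.

Let $\delta(n)$ be the maximum over $h\in\mathcal H_n$ of $\deg(h)$ for Sum and Lex, and of $\dim(h)$ for Max.

Two promotions of the same row are dependent. For more than $\deg(h)$ promotions of distinct rows, the alternating sum over $B$ vanishes. Hence

$$\dim(h)\le\deg(h)\le n. \tag{2}$$

**Main results.** Each of the following statements holds for each of the three problems.

**Theorem 4.** *Let $e$ be any effect function, and let $r$ be Sum unary, Lex, Max asc or Max dsc.*

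*(a) Given a bound $d\ge\delta(n)$, the problem is solvable in time $N^{O(d+1)}$.*

*(b) With an oracle for the problem on $n$ rows, and advice depending only on $n$, satisfiability of 3-CNF formulas of size at most $\delta(n)/6$ is decidable in time $\mathrm{poly}(n)$. For Sum and Lex, the reduction computes $\#\varphi$.*

*(c) Under circuit ETH, the problem is solvable in quasi-polynomial time if and only if $\delta(n)\le(\log n)^{O(1)}$.*

Part (c) follows from the other two. Indeed, by (b), a quasi-polynomial algorithm gives circuits of size $2^{(\log n)^{O(1)}}$ for formulas of size $\delta(n)/6$.

**Theorem 5.** *Let $e$ be any effect function.*

*(a) For Sum unary, the problem is solvable in polynomial time if $\delta$ is bounded. Otherwise it is not, unless $\mathrm{FPT}=\#\mathrm W[1]$.*

*(b) Under ETH, there is an absolute $\varepsilon>0$ such that, for every fixed $n$ with $\delta(n)\ge1/\varepsilon$, the problem for Sum unary on $n$ rows has no $O(N^{\varepsilon\delta(n)})$-time algorithm.*

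*(c) For Sum binary, the problem is solvable in polynomial time if $\delta\equiv0$, and is $\mathrm{FP}^{\#\mathrm P}$-hard otherwise.*

An effect function is *positional* if every $h$ has the form $h(\pi)=\sum_i g_i(\pi(i))$, with costs $g_i$ computable in polynomial time given $h$. Such an $h$ is *$k$-simple for $r$* if every difference $g_q-g_p$ agrees with a polynomial of degree at most $k$ on

- all positions, for Sum and Lex;
- all but the last $k$ positions, for Max asc;
- all but the first $k$ positions, for Max dsc.

**Theorem 6.** *Let $e$ be positional and $r$ be as in Theorem 4. If there is a $k$ such that every $h\in\bigcup_n\mathcal H_n$ is $k$-simple for $r$, then the problem is solvable in polynomial time. Otherwise, under circuit ETH, it has no polynomial-size circuits.*

**Corollary 7.**

*(a) For a fixed integer $\kappa\ge1$, consider the effect $\sum_i|\pi(i)-\pi_0(i)|^\kappa$. The problem is polynomial if $\kappa$ is even and $r$ is not Sum binary. In all other cases it is $\mathrm{FP}^{\#\mathrm P}$-hard.*

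*(b) The Cayley distance, the Ulam distance and the change $1/\pi(i)-1/\pi_0(i)$ in reciprocal rank are $\mathrm{FP}^{\#\mathrm P}$-hard for every $r$.*

*(c) Under ETH, top-$k$ membership for Max dsc requires time $N^{\Omega(k)}$.*

The footrule is the case $\kappa=1$, and Spearman's rho corresponds to $\kappa=2$. Part (c) matches the $N^{O(k)}$ algorithm of [13].

**An example.** Let $h$ indicate that row $1$ comes first. Exactly one term of the comb $[1,2,\dots,n]$ starts with $1$, so $h$ does not vanish on it, and $\deg(h)=n$.

For Max asc, take the promotions $(i,1)$ with $i\ge2$. On vectors with $s_1=1/2$ and all other entries in $\{0,1\}$, the resulting functions are the distinct multilinear monomials in $s_2,\dots,s_n$. So the dimension is at least $n-1$.

For Max dsc, $H$ depends only on $s_1$ and $\max_{i\ge2}s_i$. Of two promotions of rows other than $1$, the lower is redundant in the presence of the higher. So the dimension is at most $2$. This accounts for the asymmetry between the two directions found in [13].

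## 4 Exact Algorithms for Expectation

We prove Theorem 4(a) and the positive part of Theorem 6. The algorithms work for any given $h$, whatever its original ranking is.

### 4.1 Sum and Lexicographic Ranking

Let $A^\downarrow$ be the word listing $A$ in decreasing order. For $D\subseteq[n]$ and a word $w$ on $[n]$, define

$$\Theta_Dw=\sum_{A\subseteq D}(-1)^{|D\setminus A|}\;([n]\setminus A)^\downarrow\cdot w|_A .$$

This element depends only on $w|_D$.

**Lemma 8.** *We have $\partial_i\Theta_Dw=0$ for all $i\in D$. If $\deg(h)\le d$, then $h(w)=\sum_{|D|\le d}h(\Theta_Dw)$.*

*Proof.* After deleting $i$, the terms for $A\not\ni i$ and for $A\cup\{i\}$ cancel. Möbius inversion gives $w=\sum_D\Theta_Dw$. If $|D|>d$, then every function of at most $d$ rows ignores a row of $D$, and thus vanishes on $\Theta_Dw$. ∎

*Proof of Theorem 4(a) for Sum and Lex.* We may assume $d\le n$. Evaluating $h(\Theta_Dw)$ takes $2^{|D|}$ evaluations of $h$. It therefore suffices to compute, for each $D$ with $|D|\le d$, the distribution of the ranking restricted to $D$.

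For Sum, process the columns in turn and maintain the distribution of the vector of partial sums on $D$. It has $N^{O(d)}$ possible values.

For Lex, the ranking is obtained from the word $12\cdots n$ by sorting stably by each column, from right to left. Maintain the distribution of the current order of $D$, which has at most $d!$ possible values. ∎

### 4.2 Max Ranking

Let $\Lambda\subset\mathbb Q$ be finite, and let $Q=[n]\times\Lambda$, viewed as a set of promotions. For $S\subseteq Q$, let $\mathbf s(S)$ result from applying $S$ to the constant vector $\min\Lambda$. By Möbius inversion, there are unique coefficients $c_U$ with

$$G(S):=H(\mathbf s(S))=\sum_{S\subseteq U\subseteq Q}c_U. \tag{3}$$

Let $\mathcal F=\{U:c_U\ne0\}$.

**Lemma 9.** *We have $\mathrm{VC}(\mathcal F)\le\dim(h)$, with equality if $\Lambda=\{0,\dots,(n+1)^2\}$ and $h\neq0$.*

*Proof.* Fix $A\subseteq Q$. For $B\subseteq A$, let $E_B(S)=\sum_{U\cap A=B}c_U\mathbb 1[S\subseteq U]$. Then

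$$G(S\cup B)=\sum_{B\subseteq B'\subseteq A}E_{B'}(S).$$

This transformation is invertible. The functions $S\mapsto\mathbb 1[S\subseteq U]$ are linearly independent, and different $E_B$ use disjoint sets of them. So the functions $G(\cdot\cup B)$ are independent if and only if no $E_B$ is zero, that is, if and only if $\mathcal F$ shatters $A$. They are the functions of Definition 3 restricted to $\Lambda^n$, which proves the inequality.

For equality, take an independent set of promotions. It has at most $n$ members. An increasing bijection of $\mathbb Q$ moves their levels into $\{n+1,2(n+1),\dots,n(n+1)\}$ and preserves independence. The functions of Definition 3 depend only on how the entries of $\mathbf s$ compare with each other and with the levels. There are at least $n$ elements of $\Lambda$ below, between and above the levels, so every such pattern of comparisons occurs in $\Lambda^n$. Hence the functions remain independent on $\Lambda^n$. ∎

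*Proof of Theorem 4(a) for Max.* Let $\Lambda$ consist of all products $vM_{ij}$ with $v$ in the support of $\Pi_j$. Put $S_j(v)=\{(i,vM_{ij}):i\in[n]\}$. The score vector of $\mathbf M\circ\mathbf u$ is $\mathbf s(\bigcup_jS_j(u_j))$. By (3) and independence, the expected effect is

$$\sum_{U\in\mathcal F}c_U\prod_{j=1}^m\Pr[S_j(u_j)\subseteq U].$$

By Lemmas 1 and 9, this sum has $N^{O(d)}$ terms. It remains to find them.

Number the elements of $Q$ by $1,\dots,|Q|$, and let $\mathcal F_k=\{U\cap[k]:U\in\mathcal F\}$. We compute these families in turn, starting from $\mathcal F_0\subseteq\{\emptyset\}$. The family $\mathcal C=\{T,T\cup\{k\}:T\in\mathcal F_{k-1}\}$ contains $\mathcal F_k$ and has VC-dimension at most $d+1$. For $T\in\mathcal C$ and $S\subseteq Q\setminus[k]$, put

$$G_T(S)=\sum_{U\cap[k]=T,\ U\supseteq S}c_U.$$

For fixed $S$, these numbers satisfy

$$G(A\cup S)=\sum_{T\in\mathcal C,\ T\supseteq A}G_T(S)\qquad(A\subseteq[k],\ |A|\le d+1).$$

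The left sides are values of $h$, and Lemma 1 shows that the solution is unique. Solve this system for every $S$ with $|S|\le d$.

Now apply Lemma 1 to $\{U\setminus[k]:U\in\mathcal F,\ U\cap[k]=T\}$. It shows that $T\in\mathcal F_k$ if and only if one of the computed values $G_T(S)$ is nonzero. At the last step, $c_U=G_U(\emptyset)$. In total we solve $N^{O(d+1)}$ linear systems, each of size $N^{O(d+1)}$. ∎

### 4.3 Simple Positional Effects

*Proof of the positive part of Theorem 6.* The sum $\sum_ig_1(\pi(i))$ is constant, so it suffices to treat each term $(g_i-g_1)(\pi(i))$.

We have $\pi(i)=1+\sum_{j}\mathbb 1[j\text{ precedes }i]$. A polynomial of degree $k$ in $\pi(i)$ therefore has degree at most $k+1$ in the sense of Definition 3. This settles Sum and Lex.

For Max dsc, let $x=n-\pi(i)$ and expand the term as $\sum_{j<n}a_j\binom xj$. The coefficient $a_j$ is the $j$-th finite difference at $0$, so simplicity gives $a_j=0$ for $k<j<n-k$. Moreover, $\binom xj$ counts the $j$-sets $T$ all of whose rows follow $i$. We thus need the probabilities of only $n^{O(k)}$ events "$i$ precedes all of $T$".

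Split such an event by the score $\ell$ of row $i$. Let $E_\ell$ say that every $t\in T$ has $s_t\le\ell$, strictly if $t<i$. The probability is

$$\sum_\ell\big(\Pr[s_i\le\ell\wedge E_\ell]-\Pr[s_i<\ell\wedge E_\ell]\big).$$

Each probability here imposes only upper bounds on maxima, so it is a product over the columns. For Max asc, use $x=\pi(i)-1$ and the events "$i$ follows all of $T$", with strict inequality for $t>i$. ∎

## 5 Intractable Cases for Expectation

All our reductions use the oracle only to compute polynomials of the form

$$Z_{\mathbf M}(z)=\sum_{C\subseteq[m]}z^{|C|}\,h(r(\mathbf M|_C)).$$

For Max, we use only nonnegative matrices. Thus $r(\mathbf M|_C)=r(\mathbf M\circ\mathbf 1_C)$ in all cases.

**Lemma 10.** *Given $h$ and an integer matrix $\mathbf M$, an oracle for $\mathsf{EXP}\langle r,e\rangle$ on $n$ rows yields $Z_{\mathbf M}$ in polynomial time. For Lex and Max, we may also divide the columns into a constant number of classes and use a separate variable for each class.*

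*Proof.* Add an *override column* whose presence forces the original ranking $\pi_0$ of $h$. With $K=1+\sum_{i,j}|M_{ij}|$, its entry in row $i$ is $K\pi_0(i)$, or $K(n+1-\pi_0(i))$ for Max dsc. For Lex, place it first. The enlarged matrix has ranking $\pi_0$, so the oracle evaluates the intended $h$.

Let each weight be $1$ with probability $\lambda$ and $0$ otherwise. The oracle returns

$$\lambda h(\pi_0)+(1-\lambda)^{m+1}Z_{\mathbf M}\big(\lambda/(1-\lambda)\big),$$

and interpolation gives $Z_{\mathbf M}$.

For Lex and Max, replace every column of class $i$ by $t_i$ adjacent copies. The value $Z(1)$ of the new matrix is the multivariate polynomial at $z_i=2^{t_i}-1$. Interpolate again. ∎

By subtracting the result for the matrix without a designated column, we can restrict the sum to sets containing that column. We call this column *mandatory* and drop its factor. We call a column *signed* if its variable is set to $-1$, and *counted* if its variable is $z$.

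### 5.1 Witnesses for High Degree

Let $T_iw=i\cdot\partial_iw$ move row $i$ to the front. For $D=\{i_1<\dots<i_d\}$, let

$$\theta=(1-T_{i_d})\cdots(1-T_{i_1})$$

act on words on $D$. The following lemma is proved in Appendix A.

**Lemma 11.** *Let $d=\deg(h)>0$. There are a set $D$ of $d$ rows, a word $y$ on the remaining rows, and a comb product $P$ on $D$, with $t$ combs, such that the function $F(v)=h((\theta v)\,y)$ satisfies:*

1. *$F(P)=h(Py)\ne0$;*
2. *$F$ vanishes on every $(t+1)$-swap element on $D$.*

### 5.2 Ranking by Summation

A comb product lets us test many linear equations at once.

**Lemma 12.** *Let $r$ be Sum. Suppose we are given $h$, a comb product $P$ on $D$, and a word $y$ with $h(Py)\neq0$. Consider a system of at most $|D|/2$ integer linear equations in $0/1$ variables, all of whose solutions have the same number of ones. Its solutions can be counted in polynomial time with the oracle. If the system is unary, so are the queries.*

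*Proof.* Let $X$ be the set of letters that are not first in their comb, so $|X|\ge|D|/2$. After padding with equations $0=0$, write the system as $L_x(\xi)=0$ for $x\in X$, where each $L_x$ is affine. Put $L_x=0$ for all other rows. Let $Y$ be the sum of the absolute values of all coefficients and constants, and let $R=2nY+1$.

For $\sigma\in\{-1,1\}^X$, give the $j$-th letter $x$ of the $b$-th comb the score

$$3nb+\sigma_x(j-1)+5n^2(R+x)L_x(\xi), \tag{4}$$

where the middle term is $0$ for $j=1$. If $P$ has $t$ combs, give the $j$-th letter of $y$ the score $3n(t+j)$.

These scores are realized by a mandatory column for $\xi=0$ and $\sigma=(1,\dots,1)$, a column for each variable of $\xi$, and a column for each $x\in X$ that changes $\sigma_x$ to $-1$. Evaluating at $z=-1$ gives

$$\sum_\xi(-1)^{|\xi|}\sum_\sigma\Big(\prod_{x\in X}\sigma_x\Big)\,h(\text{ranking by these scores}). \tag{5}$$

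If $\xi$ is a solution, then $\sigma_x$ places $x$ to the right or to the left of all earlier letters of its comb. The inner sum is then $h(Py)$.

Otherwise, take $x$ with $L_x(\xi)\ne0$. Suppose that $(R+x)L_x=(R+x')L_{x'}$. Then $R|L_x-L_{x'}|\le2nY<R$, so $L_x=L_{x'}$, and hence $x=x'$. The last term of (4) therefore separates $x$ from every other row by at least $5n^2$. The rest of every score lies in $[0,4n^2]$. So $\sigma_x$ does not affect the ranking, and the inner sum is $0$.

Thus (5) is $\pm h(Py)$ times the number of solutions. The same construction for the empty system yields $h(Py)$. ∎

*Proof of Theorem 4(b) for Sum, and of Theorem 5.* Let $\varphi$ have size $s$. Introduce a variable for every literal, with the equations $\xi+\bar\xi=1$. For each clause $l_1\vee l_2\vee l_3$, use fresh variables in the equations

$$l_1+l_2+l_3-\eta-2\eta'=1,\qquad\eta+\bar\eta=1,\qquad\eta'+\bar\eta'=1.$$

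There are at most $3s$ equations and exactly $\#\varphi$ solutions. Every solution sets half of the variables to $1$. Lemmas 11 and 12 give Theorem 4(b), with advice $(h,P,y)$.

The two sides of each equation differ by at most $4$. Hence a group of these equations $L_0=L_1=\dots=0$ is equivalent to the single equation $\sum_i5^iL_i=0$. For any $c\ge1$, we can therefore express $\varphi$ by

$$c\text{ equations with coefficients of magnitude }O(5^{3s/c}). \tag{6}$$

For Theorem 5(c), a nonconstant $h$ has degree at least $2$. Fix one such $h$ and its witness, and take $c=1$. If instead every $h$ is constant, the problem is trivial.

For Theorem 5(b), fix a witness on $n$ rows and take $c=\lfloor\delta(n)/2\rfloor$. The reduction takes time $2^{O(s/\delta(n))}\mathrm{poly}(s)$, with an absolute constant in the exponent. An $O(N^{\varepsilon\delta(n)})$ algorithm would solve 3-SAT in time $2^{O(\varepsilon s)}\mathrm{poly}(s)$, which contradicts ETH for small $\varepsilon$.

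For Theorem 5(a), the positive part is Theorem 4(a). For the negative part, we count the $k$-cliques of a graph whose vertices are numbered consecutively. Use variables $\xi_{i,v}$ for $i\in[k]$ and vertices $v$. Use variables $\xi_{ij,uv}$ for $i<j$ and ordered adjacent pairs $(u,v)$. Require

$$\sum_v\xi_{i,v}=1,\qquad\sum_{u,v}\xi_{ij,uv}=1,\qquad\sum_{u,v}u\,\xi_{ij,uv}=\sum_uu\,\xi_{i,u},\qquad\sum_{u,v}v\,\xi_{ij,uv}=\sum_vv\,\xi_{j,v}.$$

These are at most $2k^2$ equations. Their solutions are the ordered $k$-cliques, and each has $k+\binom k2$ ones. If $\delta$ is unbounded, exhaustive search finds $h,P,y$ with $h(Py)\ne0$ and $|D|\ge4k^2$, in time depending only on $k$. Lemma 12 completes the parameterized reduction. ∎

### 5.3 Lexicographic Ranking

We build a set $X$ of switches that counted columns turn on and signed columns turn off.

**Lemma 13.** *Let $g:2^X\to\mathbb Q$ satisfy $\Gamma:=\sum_S(-1)^{|X\setminus S|}g(S)\ne0$. Suppose that for any $Y_1,\dots,Y_m\subseteq X$ we can compute, in polynomial time,*

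$$\sum_{I\subseteq[m]}z^{|I|}\sum_{J\subseteq X}(-1)^{|J|}\,g\Big(\Big(\bigcup_{i\in I}Y_i\Big)\setminus J\Big). \tag{7}$$

*Then we can compute $\#\varphi$ in polynomial time for formulas of size at most $|X|$.*

*Proof.* The inner sum is $\Gamma$ if the union is $X$. Otherwise it cancels, by toggling an uncovered element in $J$. So (7) is $\Gamma$ times the generating polynomial of the covers of $X$. The list consisting of $X$ alone reveals $\Gamma$.

Assign distinct switches to the variables and clauses of $\varphi$. For each literal, take the set consisting of its variable, the clauses containing it, and all unassigned switches. The covers with as many sets as there are variables correspond exactly to the satisfying assignments. ∎

**Lemma 14.** *Let $r$ be Lex, Max asc or Max dsc. Given $h$ and a $t$-swap element $v$ on $[n]$ with $h(v)\ne0$, the oracle yields $\#\varphi$ in polynomial time for formulas of size at most $t$.*

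*Proof.* Let $[a_j,b_j]$, for $j\in X=[t]$, be the combs of $v$. Write $v=\sum_S(-1)^{|S|}w_S$, where $w_S$ reverses exactly the pairs in $S$. For $g(S)=h(w_S)$ we have $\Gamma=\pm h(v)$.

Let $\mathbf p$ be the vector of positions in $w_\emptyset$, except that $b_j$ receives the same value as $a_j$. From left to right, take:

- the signed columns $4\mathbf p+3\cdot\mathbf 1_{b_j}$, for $j\in X$;
- the counted columns $4\mathbf p+2\sum_{j\in Y_i}\mathbf 1_{a_j}$, for $i\in[m]$;
- the mandatory column $4\mathbf p+\sum_j\mathbf 1_{b_j}$.

Under both Lex and Max asc, pair $j$ is reversed exactly when a chosen $Y_i$ contains $j$ and the $j$-th signed column is absent. Nothing else moves, so Lemma 10 computes (7). The Max scores have no ties, so for Max dsc we apply the same construction to the reversed words. ∎

A function of high degree need not be nonzero on an element with many swaps. When it is not, Lemma 11(2) makes the order of most rows irrelevant, and these rows can serve as switches.

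*Proof of Theorem 4(b) for Lex.* The advice is a function $h$ of degree $d=\delta(n)$ and the objects of Lemma 11. Let $a_j,b_j$ be the first two letters of the $j$-th comb, and let $X$ consist of the other $d-2t$ letters of $D$.

For $S\subseteq X$, an *arrangement of type $S$* is a $t$-swap element

$$w_1[a_1,b_1]w_1'\ \cdots\ w_t[a_t,b_t]w_t'.$$

Here $w_j'$ lists the letters of the $j$-th comb that lie in $S$, and $w_j$ lists those in $X\setminus S$, both in any order. Expanding all but the innermost brackets writes $P$ as a sum with one arrangement of each type $S$, with sign $(-1)^{|X\setminus S|}$.

In particular, $h(vy)\ne0$ for some arrangement $v$. If $t\ge d/3$, Lemma 14 finishes the proof. So assume $|X|>d/3$.

Exchanging two adjacent letters within some $w_j$ or $w_j'$ changes an arrangement by a $(t+1)$-swap element. By Lemma 11(2), $F$ therefore has a common value $g(S)$ on all arrangements of type $S$. By the expansion of $P$, we have $\Gamma=F(P)\ne0$. It remains to compute (7).

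Regard a column $c$ as the linear operator that sorts a word stably by $c$. Summing over its presence and absence applies $1+zc$ if it is counted, and $1-c$ if it is signed. Let $\mathbf b$ have value $j$ on the letters of the $j$-th comb, and value $t+j$ on the $j$-th letter of $y$. We list the columns in the order in which they act, that is, from right to left.

1. Fix an arrangement $v$ of type $\emptyset$. The mandatory column produces the term of $vy$ in which no pair is reversed.
2. With $\mathbf p$ defined from that word as in Lemma 14, the signed columns $2\mathbf p+\mathbf 1_{a_j}$ each reverse one pair. Together they produce $vy$.
3. The counted column $3\mathbf b+\mathbf 1_{Y_i}$ moves the letters of $Y_i$ to the right ends of their blocks. It turns an arrangement of type $S$ into one of type $S\cup Y_i$.
4. For $x\in X$, the signed column $3\mathbf b-\mathbf 1_x$ moves $x$ to the left end of its block. It turns type $S$ into type $S\setminus\{x\}$.
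5. For $i\in D$ in increasing order, the signed column $-\mathbf 1_i$ acts as $T_i$. Together these columns apply $\theta$.

The suffix $y$ is preserved throughout. Applying $h$ to the result gives exactly (7), and Lemmas 10 and 13 finish the proof. ∎

### 5.4 Max Ranking

**Lemma 15.** *Let $G(S)=\sum_{U\supseteq S}c_U$ be a function on the subsets of $Q$. Suppose that for any two lists $(A_i)$ and $(B_j)$ of subsets we can compute, in polynomial time,*

$$\sum_{I,J}z_1^{|I|}z_2^{|J|}\,G\Big(\bigcup_{i\in I}A_i\cup\bigcup_{j\in J}B_j\Big).$$

*Let $f$ be a polynomial in the indicators $\mathbb 1[q\in U]$, given as a list of monomials with unary integer coefficients. Then we can compute all the sums $\sum_{f(U)=k}c_U$ in polynomial time.*

*Proof.* By repeating monomials, write $f(U)=\alpha(U)-\beta(U)$, where $\alpha(U)=|\{i:A_i\subseteq U\}|$ and $\beta(U)=|\{j:B_j\subseteq U\}|$. The displayed polynomial equals

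$$\sum_Uc_U(1+z_1)^{\alpha(U)}(1+z_2)^{\beta(U)}.$$

Expand it in powers of $1+z_1$ and $1+z_2$, and add the coefficients whose exponents differ by $k$. ∎

*Proof of Theorem 4(b) for Max.* Take $h$ of dimension $\delta(n)$, and use (3) with $\Lambda=\{0,\dots,(n+1)^2\}$. Represent a set $S\subseteq Q$ by the column $\mathbf s(S)$. Maxima of columns then correspond to unions of sets, so Lemma 10 supplies the hypothesis of Lemma 15.

By Lemma 9, $\mathcal F$ shatters a set $A$ of size $\delta(n)$. The advice contains $h$ and $A$. Identify the variables of $\varphi$ with elements of $A$. The number $\mathrm{viol}(U)$ of clauses violated by the assignment $U\cap A$ is a cubic polynomial. For weights $\omega_q\in[2|Q|]$ and $K=2|Q|^2+1$, set

$$f(U)=K\cdot\mathrm{viol}(U)+\sum_{q\in U}\omega_q.$$

Accept if $\sum_{f(U)=k}c_U\ne0$ for some $k<K$.

An unsatisfiable formula is never accepted. If $\varphi$ is satisfiable, shattering implies that $\{U\in\mathcal F:\mathrm{viol}(U)=0\}$ is nonempty. For random weights, Lemma 2 gives it a unique lightest member with probability at least $1/2$. The coefficient of that member cannot cancel, so we accept.

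There are $2^{\mathrm{poly}(n)}$ formulas of size at most $n$. By a union bound, some list of $\mathrm{poly}(n)$ weight vectors contains a successful one for every satisfiable formula. Add this list to the advice. ∎

### 5.5 Positional Effects

For positional effects, we can find the witness efficiently and encode a logarithmic factor more variables.

**Lemma 16.** *Let $r$ be as in Theorem 4. Suppose we are given $k\ge1$ and a positional $h$ that is not $3k$-simple for $r$. Put $b=\max\{1,\lfloor\log_2(n/(2k))\rfloor\}$. The oracle yields $\#\varphi$ for formulas of size at most $kb$ in time $\mathrm{poly}(n)$, with an exponent independent of $k$.*

*Proof.* Let $n'=n-2$. For rows $p\ne q$, the value $h(w[p,q]w')$ depends only on the length $x$ of $w$. It equals

$$\psi(x)=(g_q-g_p)(x+2)-(g_q-g_p)(x+1),\qquad 0\le x\le n'.$$

For every pair $p,q$, compute the two expansions

$$\psi(x)=\sum_{j=0}^{n'}\alpha_j\binom xj=\sum_{j=0}^{n'}\beta_j\binom{n'-x}j.$$

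*Sum.* Since $h$ is not $3k$-simple, some pair has $\alpha_j\ne0$ with $j\ge3k$. For any comb $P=[p,q,x_1,\dots,x_j]$ and any word $y$ on the other rows,

$$h(Py)=\sum_x(-1)^x\binom jx\psi(x)=(-1)^j\alpha_j\ne0.$$

Apply Lemma 12 and (6) with $c=k$. The coefficients are $O(5^{3b})=\mathrm{poly}(n)$.

*Max and Lex: finding a coefficient.* Call $j$ *central* if $k\le j\le n'-k$. Suppose that all central $\alpha_j$ vanish for all pairs. Then every $\psi$ agrees with a polynomial of degree less than $k$ for $x\le n'-k$, so $h$ is $k$-simple for Max asc. Likewise, if all central $\beta_j$ vanish, then $h$ is $k$-simple for Max dsc.

If both hold, then $h$ is $3k$-simple for Lex. This is trivial for $n\le3k$. For larger $n$, the two polynomials representing $g_q-g_p$ agree on $n-2k>k$ positions and so coincide.

We therefore find a nonzero central $\alpha_j$ for Max asc, a nonzero central $\beta_j$ for Max dsc, and one of the two for Lex.

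*Accessing the coefficient.* Let $Q=[n]\setminus\{p,q\}$, and represent $S\subseteq Q$ by the column $3\cdot\mathbf 1_S$. Append the mandatory last column $\mathbf 1_p+2\cdot\mathbf 1_q$. Subtract the result for the same matrix with $p$ and $q$ exchanged.

Let $S$ be the union of the chosen sets. Under Max asc and Lex, the rows $p,q$ are adjacent and are preceded exactly by $Q\setminus S$. The difference of the two effects is

$$\psi(|Q\setminus S|)=\sum_{S\subseteq U\subseteq Q}\alpha_{n'-|U|}.$$

So Lemma 15 applies with $c_U=\alpha_{n'-|U|}$. Under Max dsc, or under Lex with the matrix negated, exactly the rows of $Q\setminus S$ follow the pair. We then get $c_U=-\beta_{n'-|U|}$. In all cases, $c_U$ has the same known nonzero value on all sets of size $n'-j$.

*Encoding the formula.* Let $j'=\min(j,n'-j)\ge k$. Let $W$ stand for $U$ if $j'=n'-j$, and for $Q\setminus U$ otherwise. Reserve $j'-k$ rows of $Q$. At least $\max(2k,n/2)\ge k2^b$ rows remain. Among them, choose $k$ disjoint groups of $2^b$ rows.

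Pad $\varphi$ to $kb$ variables, which multiplies $\#\varphi$ by a known power of two. Give each group $b$ of the variables, and label its rows by their assignments. Impose the following linear conditions on $W$: it contains all reserved rows, exactly one row of each group, and no other row.

Let $f$ be the sum of the squared errors of these conditions, plus one term for each clause. That term is the product, over the literals of the clause, of the number of rows of $W$ whose label falsifies the literal. Then $f$ is a cubic polynomial with polynomially bounded coefficients, and all the summands just described are nonnegative. Its zeros correspond bijectively to the satisfying assignments, and each has $|U|=n'-j$. Lemma 15 counts them. ∎

*Proof of the negative part of Theorem 6.* Every positional $h$ on $n$ rows is $n$-simple. So if no single $k$ works, then for every $k$ there are arbitrarily large $n$ with some $h\in\mathcal H_n$ that is not $3k$-simple. By Lemma 16, polynomial-size circuits for the problem would decide formulas of size $k\lfloor\log_2(n/(2k))\rfloor$ with circuits of size $n^c$, where $c$ does not depend on $k$. For $k>c/\gamma$ and large $n$, this contradicts circuit ETH. ∎

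Corollary 7 is derived in Appendix B.

## 6 SHAP Scores and Shapley Values

We now extend the results to the other two problems. The arguments adapt those of [8, 13, 15]. We include them because the function $h$ must be preserved.

**Theorem 17.** *For a given $h$, both $\mathsf{SHAP}\langle r,e\rangle$ and $\mathsf{Shapley}\langle r,e\rangle$ reduce in polynomial time to expectations of $h$. Conversely, Lemma 10 holds with an oracle for either problem.*

*Proof.* The integrand of (1) is a polynomial in $\lambda$ of degree less than $m$, so $m$ evaluations determine the integral. For SHAP, each evaluation is a difference of two expectations of $h$. In both, every weight $u_i$ with $i\neq j$ equals $u_i^*$ with probability $\lambda$ and is otherwise drawn from $\Pi_i$. The weight $u_j$ equals $u_j^*$ in one and is drawn from $\Pi_j$ in the other.

For the Shapley value of columns, use the same computation with $u_i^*=1$ and $\Pi_i$ concentrated on $0$. For Max, first add a constant to all entries to make them nonnegative.

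For the converse, consider the queries of Lemma 10 with $\mathbf u^*=(1,\dots,1)$ and $0<\lambda<1$. The SHAP scores of all columns sum to the expected effect minus $h(\pi_0)$. So a SHAP oracle answers these queries.

For a Shapley oracle, let $E(\lambda)=(1-\lambda)^mZ_{\mathbf M}(\lambda/(1-\lambda))$, a polynomial of degree at most $m$. Add $t$ override columns to $\mathbf M$. By (1), each of them has Shapley value

$$\int_0^1(1-\lambda)^{t-1}\big(E(\lambda)-h(\pi_0)\big)\,d\lambda.$$

For $t=1,\dots,m+1$, these values form a linear system for the coefficients of $E$. It is nonsingular, since a polynomial of degree at most $m$ that is orthogonal to all such polynomials is zero. Solving it gives $Z_{\mathbf M}$. ∎

## 7 Conclusions

Degree and dimension determine the complexity of parameter importance for every effect function, up to a logarithmic factor in the exponent. For sums, and for positional effects, we obtained the exact boundary of polynomial time.

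For Lex and Max, that boundary is not the boundedness of $\delta$. Let $k=\lfloor\log_2n\rfloor$. A product of comparison indicators on $k$ disjoint pairs has degree $2k$, yet its expectation under Lex is computed by a dynamic program with $2^k$ states. Similarly, the indicator that one row follows $k$ specified rows has dimension at least $k$ for Max dsc, yet inclusion–exclusion reduces it to $2^k$ of the events in Section 4.3.

Finding the exact boundary for these two rankings remains open. It also remains to classify multiplicative approximability and to treat broader classes of ranking functions.

## A Proof of Lemma 11

**The function $F$ is nonzero.** By Lemma 8 and the minimality of $d$, there are a set $D$ of size $d$ and a word $w$ with $h(\Theta_Dw)\ne0$. Let $y$ be any word on the other rows. Expanding $\theta$ gives

$$\theta(w|_D)=\sum_{A\subseteq D}(-1)^{|D\setminus A|}(D\setminus A)^\downarrow\cdot w|_A=(\Theta_Dw)|_D.$$

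So $\Theta_Dw$ and $\theta(w|_D)\,y$ have the same restriction to $D$, and both are annihilated by every $\partial_i$ with $i\in D$. A function of at most $d$ rows either ignores a row of $D$ or depends only on the order of $D$. In either case it agrees on these two elements. Hence $F(w|_D)=h(\Theta_Dw)\ne0$.

**Claim.** *The operator $\theta$ fixes every comb product on $D$. It maps every $s$-swap element on $D$ into the span of the comb products on $D$ with at least $s$ combs.*

The first assertion holds because $T_iP=i\cdot\partial_iP=0$ for all $i\in D$.

For the second, consider products of single letters and combs. For a comb $C$ and single letters $x<x'$, rewrite adjacent factors by

$$Cx=xC+[C,x],\qquad x'x=xx'+[x',x].$$

In each rule, the second term has fewer single letters. The first term has equally many, but fewer pairs in which a single letter comes after a comb or after a larger single letter. So the rewriting terminates. It never reduces the number of combs.

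Each final term has the form $wP'$, where $w$ is an increasing word and $P'$ is a product of at least $s$ combs. If $w$ is empty, $\theta$ fixes the term. Otherwise, let $i$ be the first letter of $w$. Every $j\in D$ with $j<i$ lies in a comb, so $1-T_j$ fixes $wP'$. The next factor, $1-T_i$, maps it to $0$. This proves the claim.

**Choosing $P$.** Words are $0$-swap elements. Since $F\neq0$, the claim yields a comb product $P$ on $D$ with $h(Py)\ne0$. Choose one with the largest number $t$ of combs. Property (1) follows from $\theta P=P$. Property (2) follows from the claim with $s=t+1$ and the maximality of $t$. ∎

## B Specific Effect Functions

We prove Corollary 7 and derive the entries of [13, Table 1]. All effects below are nonconstant, so Theorem 5(c) covers Sum binary. Let $r$ be one of the other ranking functions.

**Tractable cases.** Kendall's tau has degree at most $2$, so (2) and Theorem 4(a) apply. The position of a row is $1$-simple. The effect of Corollary 7(a) is $\kappa$-simple for even $\kappa$. Top-$k$ membership is $k$-simple for Max dsc. Theorem 6 applies to these three.

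**Hard positional effects.** Let $\pi_0$ be the identity, and let $n$ be a large multiple of $30$. If an explicitly given $h$ is not $(n/5)$-simple, then Lemma 16 counts the satisfying assignments of formulas of size $n/15$ without advice. This gives $\mathrm{FP}^{\#\mathrm P}$-hardness in the following cases.

- *Odd $\kappa$.* Take $p=n/2$ and $q=p+1$. On the first half of the positions, $g_q-g_p$ equals the nonzero polynomial $(q-x)^\kappa-(p-x)^\kappa$. On the second half, it equals the negative of that polynomial. Each half retains more than $n/5$ positions after $n/5$ are removed, so no polynomial of degree at most $n/5$ fits both.
- *Reciprocal rank.* A polynomial of degree at most $n/5$ agrees with $1/x$ in at most $n/5+1$ points.
- *Top-$k$ membership.* A cost difference is a step function with its step after position $k$. For $k=n/2$, it is not $(n/5)$-simple for any $r$. For fixed $k$, it is not $(n/5)$-simple for Sum, Lex or Max asc. In each case it is nonconstant on the relevant positions but constant on more than $n/5$ of them.

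**Top-$k$ membership for Max dsc.** For $n\ge2k$, the step function is not $(k-1)$-simple. Put $k'=\lfloor(k-1)/3\rfloor$. Lemma 16 handles formulas of size $s$ with $n=2k\cdot2^{\lceil s/k'\rceil}$ rows. For large fixed $k$, an $O(N^{\varepsilon k})$ algorithm would therefore solve 3-SAT in time $2^{O(\varepsilon s)}$. This proves Corollary 7(c).

**Other distances.** Let $n=2t$ with $t\ge2$, and let

$$v=[1,2][3,4]\cdots[2t-1,2t]=\sum_{S\subseteq[t]}(-1)^{|S|}w_S.$$

This is both a comb product and a $t$-swap element. By Lemmas 12 and 14, $\mathrm{FP}^{\#\mathrm P}$-hardness follows from an explicit $\pi_0$ with $h(v)\ne0$.

- *Maximum displacement.* Let $\pi_0$ be the identity. Then $h(w_S)=\mathbb 1[S\ne\emptyset]$, so $h(v)=-1$.
- *Ulam distance*, which is $n$ minus the length of a longest common subsequence. Let $\pi_0$ be the reversed order. Then $h(w_S)=n-1-\mathbb 1[S\ne\emptyset]$, so $h(v)=1$.
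- *Cayley distance*, which is $n$ minus the number of cycles of $\pi\pi_0^{-1}$. Let $\pi_0=(2\;3)(4\;5)\cdots(2t\;1)$. The transpositions $(2j-1\;\,2j)$ link its $t$ cycles in a ring. For $S\ne[t]$, each chosen transposition merges two cycles, leaving $t-|S|$ cycles. For $S=[t]$, there are two cycles, consisting of the odd and the even numbers. Thus $h(w_S)=t+|S|-2\cdot\mathbb 1[S=[t]]$. The alternating sum of $t+|S|$ vanishes, so $h(v)=\pm2$. ∎
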